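\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\di}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\WEL}{\mathrm{WEL}}
\newcommand{\REV}{\mathrm{REV}}
\newcommand{\BD}{B_{\mathrm{DCB}}}
\newcommand{\BC}{B_{\mathrm{CB}}}
\newcommand{\Idet}{\mathcal{I}_{\mathrm{det}}}
\newcommand{\Isto}{\mathcal{I}_{\mathrm{sto}}}
\newcommand{\Icvx}{\mathcal{I}_{\mathrm{cvx}}}
\newcommand{\Gdet}{\Gamma_{\mathrm{det}}}
\newcommand{\Gsto}{\Gamma_{\mathrm{sto}}}
\newcommand{\rdet}{\rho^{\mathrm{det}}}
\newcommand{\rsto}{\rho^{\mathrm{sto}}}
\allowdisplaybreaks

\title{Strategic Storage Beyond Linear Prices:\\ Welfare Gaps under Uncertainty and Ramp Limits}
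\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper compares the generation cost saved by a single profit-maximizing battery with the cost that a planner could save. For linear prices, Jiang, Nie and Skoulakis proved that the worst ratio is $4/3$ under arbitrary stochastic demand and convex constraints. We extend their theorem to non-linear prices. First, for every continuous, strictly increasing price function and batteries with power and energy limits, we show that the worst ratio equals that of a one-period monopoly problem. There is one formula for deterministic demand and one for stochastic demand. The second holds under all convex constraints when revenue is concave. Second, we evaluate both formulas for monomial prices of degree $d$. The deterministic value is $1/(1-(d/(d+1))^{d+1})$, which proves a conjecture of Jiang et al. The stochastic value tends to $(e+1)/(e-1)>2$, and for $d\le3$ it is also the exact value under all convex constraints. Finally, under all convex constraints the worst ratio for monomial prices is $(1+o(1))\ln d$. A ramp limit with deterministic demand already produces this growth.
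\end{abstract}

\section{Introduction}

A large battery moves the prices at which it trades. Its owner therefore has a reason to trade less than a system operator would, and part of the possible saving in generation cost is lost. The Price of Anarchy (PoA) measures this loss as the ratio of the planner's saving to the saving under profit maximization.

Anunrojwong et al.~\cite{ABBX} proved that the PoA of one battery lies in $[9/8,4/3]$ in a two-settlement market with linear supply. Jiang, Nie and Skoulakis~\cite{JNS} showed that $4/3$ is the exact worst case for linear prices in continuous time, for any demand process and any convex constraints. Their non-linear results concern an unconstrained battery facing deterministic demand with two levels. There the PoA is unbounded over convex prices, at most $2$ for monomials, and exactly $27/19$ for the quadratic monomial. For degree $d$ they proved the lower bound $1/(1-(d/(d+1))^{d+1})$ and conjectured that it is tight.

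Three questions remain. What replaces $4/3$ for a given non-linear price? Is two-level demand still the worst case? Do uncertainty and operational constraints, which leave the linear worst case unchanged, begin to matter?

We study these questions in the model of~\cite{JNS}. Under power and energy limits, two levels are the worst deterministic demand for every continuous, strictly increasing price. Uncertainty can make the loss strictly larger, and a ramp limit can make it larger by an unbounded factor.

\subsection{Our Contribution}

All results concern one battery and a continuous, strictly increasing price function $P$.

For general price functions, we determine the PoA exactly under power and energy limits (Theorem~\ref{thm:main}). It is the worst efficiency ratio of a one-period monopolist who values stored energy at a constant $\lambda$. For deterministic demand $\lambda$ ranges over $[P(0),P(1)]$, and for stochastic demand it ranges over $\mathbb R$. Revenue need not be concave. When it is concave, the stochastic formula holds under all convex constraints, and the main theorem of~\cite{JNS} is the linear case. Among twice continuously differentiable prices, only the linear ones achieve $4/3$ (Corollary~\ref{cor:linear}).

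For monomial prices, we evaluate both formulas at every degree (Theorem~\ref{thm:mono}). This proves the conjecture of~\cite{JNS} and extends it to all deterministic demand curves with power and energy limits. Under stochastic demand the conjectured value is exceeded at $d=2$, and the bound $2$ is exceeded at $d=13$.

For general convex constraints, we find the exact PoA of quadratic and cubic monomials. We also prove the bound $\ln(d+1)+2$ for polynomials of degree $d$ with non-negative coefficients (Theorem~\ref{thm:log-ub}). A monomial price and a ramp limit match it asymptotically (Theorem~\ref{thm:log-lb}). Table~\ref{tab} collects the values.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llcccc}
\hline
Demand & Constraints & $d=1$ & $d=2$ & $d=3$ & $d\to\infty$\\
\hline
deterministic & power, energy & $4/3$ & $27/19$ & $256/175$ & $e/(e-1)$\\
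stochastic & power, energy & $4/3$ & $(29+4\sqrt7)/27$ & $\approx1.595$ & $(e+1)/(e-1)$\\
stochastic & any convex & $4/3$ & $(29+4\sqrt7)/27$ & $\approx1.595$ & $(1+o(1))\ln d$\\
\hline
\end{tabular}
\caption{Worst-case PoA for $P(z)=\alpha z^d$. The column $d=1$, the lower bounds in the first row, and the upper bound $27/19$ for unconstrained two-level demand appear in~\cite{JNS}.}
\label{tab}
\end{table}

\subsection{Other Related Works}

\noindent\textbf{Strategic storage.} The current version of~\cite{ABBX} allows many periods and treats convex supply curves numerically. Hu et al.~\cite{HLZ} analyze a linear-quadratic game among batteries. Cruise et al.~\cite{CFZ} use Lagrange multipliers to split a deterministic storage problem with concave revenue into one-period problems. Our $\lambda$ plays the role of their multiplier.

\noindent\textbf{Monopoly efficiency.} Surplus bounds for a single market are given in~\cite{AR,TX}, and Tsitsiklis and Xu~\cite{TX} reduce the worst case to linear costs. Logarithmic gaps between surplus and profit are familiar from equal-revenue demand curves~\cite{KS}. This is the idea behind Section~\ref{sec:convex}.

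\noindent\textbf{Simple worst cases.} Theorem~\ref{thm:main} is modeled on Roughgarden's theorem that very simple networks are worst for selfish routing~\cite{Rou}, and on its proof by variational inequalities~\cite{CSS}. Lemma~\ref{lem:vi} is a non-linear form of the argument in~\cite{JNS}.

\noindent\textbf{Concave envelopes.} Reaching a concave envelope by mixing is classical in auctions~\cite{Mye} and in relaxed control~\cite{War}. Here the mixing must be non-anticipating and must restore the initial charge in every scenario, which is the content of Lemma~\ref{lem:switch}. Lemma~\ref{lem:cancel} uses Skorokhod's reflection map~\cite{Sko}.

\section{Model and Notations}

\subsection{Market Model}

We follow~\cite{JNS}. The demand $D(t)\in[0,1]$, $t\in[0,1]$, is a stochastic process. A policy $B(t)$ is a discharge rate, negative when the battery charges. Both processes are progressively measurable for the filtration of the demand, and we identify processes that agree almost everywhere. Every policy satisfies
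\[
0\le D(t)-B(t)\le1\qquad\text{and}\qquad\int_0^1B(t)\di t=0\qquad\text{almost surely.}
\]
Further constraints may be imposed, provided the feasible set is convex and contains $0$. The standard ones are a \emph{power limit} $|B(t)|\le\gamma$, an \emph{energy limit} $|\int_{t_1}^{t_2}B|\le E$ for all $t_1,t_2$, and a \emph{ramp limit}, which requires $B$ to be $\delta$-Lipschitz. We allow $\gamma,E\in(0,\infty]$. At demand $x$, the rates permitted by a power limit form the interval
\[
J(x,\gamma)=[x-1,x]\cap[-\gamma,\gamma].
\]

\subsection{Pricing, Welfare, and Efficiency Metrics}

The price $P:[0,1]\to\mathbb R_{\ge0}$ is the marginal cost of generation. It is continuous and strictly increasing throughout. Discharging at rate $s$ against demand $x$ earns $r_x(s)=sP(x-s)$ and saves generation cost $w_x(s)=\int_0^sP(x-u)\di u$. Since $P$ is increasing,
\begin{equation}\label{eq:basic}
r_x(s)\le w_x(s)\le P(x)s\qquad\text{for all }s\in[x-1,x].
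\end{equation}
The revenue and the welfare gain of a policy are
\[
\REV(B)=\E\int_0^1r_{D(t)}(B(t))\di t,\qquad\WEL(B)=\E\int_0^1w_{D(t)}(B(t))\di t.
\]
A centralized battery $\BC$ maximizes $\WEL$, and a decentralized battery $\BD$ maximizes $\REV$. As in~\cite{JNS}, we consider instances in which both maxima are attained. By \eqref{eq:basic}, $\WEL(\BD)\ge\REV(\BD)\ge0$. The value $PoA(I)$ of an instance $I$ is the least $\rho\ge1$ such that $\WEL(\BC)\le\rho\,\WEL(\BD)$ for every choice of $\BD$. It is $\infty$ if there is no such $\rho$. The PoA of a family is the supremum over its instances.

For a fixed $P$ we study three families, $\Idet(P)\subset\Isto(P)\subset\Icvx(P)$:
\begin{itemize}
\item $\Idet(P)$ has any deterministic demand and any power and energy limits;
\item $\Isto(P)$ has any stochastic demand and any power and energy limits;
\item $\Icvx(P)$ has any stochastic demand and any convex feasible set containing $0$.
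\end{itemize}

\section{General Price Functions}

Our formulas refer to a market with neither time nor randomness.

\begin{definition}
A \emph{spot market} is a triple $(x,\gamma,\lambda)\in[0,1]\times(0,\infty]\times\mathbb R$. The \emph{profit} and the \emph{surplus} of a rate $s\in J(x,\gamma)$ are
\[
\pi(s)=r_x(s)-\lambda s,\qquad S(s)=w_x(s)-\lambda s.
\]
For a closed interval $\Lambda$, let $\Gamma(P,\Lambda)$ be the least $\rho\ge1$ such that $S(c)\le\rho S(b)$ in every spot market with $\lambda\in\Lambda$, for every profit maximizer $b$ and every $c\in J(x,\gamma)$. It is $\infty$ if there is no such $\rho$. Set
\[
\Gdet(P)=\Gamma(P,[P(0),P(1)]),\qquad\Gsto(P)=\Gamma(P,\mathbb R).
\]
\end{definition}

Note that $S$ is concave and that $S(b)\ge\pi(b)\ge0$ at a profit maximizer.

\begin{theorem}\label{thm:main}
Let $P$ be continuous and strictly increasing.
\begin{enumerate}
\item[(a)] $PoA(\Idet(P))=\Gdet(P)$.
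\item[(b)] $PoA(\Isto(P))=\Gsto(P)$.
\item[(c)] If $r_x$ is concave for every $x\in[0,1]$, then $PoA(\Icvx(P))=\Gsto(P)$.
\end{enumerate}
The supremum in (a) is approached by two-level demand, and those in (b) and (c) by demand with at most two scenarios.
\end{theorem}

Part (c) covers every $C^2$ price with $|P''|\le2P'$, and also the prices $1/(K-z)$ with $K>1$. To evaluate the formulas for smooth prices, it is enough to look at stationary points.

\begin{claim}\label{clm:stat}
Let $P$ be $C^1$ and let $b$ maximize profit in a spot market. Either $b$ also maximizes surplus, or $b$ is interior to $J(x,\gamma)$ and $\lambda=r_x'(b)$.
\end{claim}

\begin{proof}
We have $S'(b)=\pi'(b)+bP'(x-b)$. At the right endpoint both terms are non-negative, and at the left endpoint both are non-positive. In either case $b$ maximizes the concave function $S$. At an interior maximizer $\pi'(b)=0$.
\end{proof}

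\begin{cor}\label{cor:linear}
If $P(z)=az+a_0$, all three families have PoA $4/3$. For every other $C^2$ price, $PoA(\Idet(P))>4/3$.
\end{cor}

The first statement is Theorem~1 of~\cite{JNS}, and the second is its converse. The proof is in Appendix~\ref{app:linear}.

\subsection{Upper Bounds}

We replace revenue by a concave majorant that has the same optimal value. The first lemma shows that this suffices.

\begin{lemma}\label{lem:vi}
Consider an instance whose feasible policies take values in $J(D,\gamma)$. Let $f_x(s)$ be bounded and Borel in $(x,s)$. Suppose that on $J(x,\gamma)$ each $f_x$ is concave, satisfies $f_x\ge r_x$, and has all its chord slopes in a closed interval $\Lambda$. If
\[
F(B):=\E\int_0^1f_D(B)\di t\le\REV(\BD)\qquad\text{for every feasible }B,
\]
then $PoA\le\Gamma(P,\Lambda)$.
\end{lemma}

\begin{proof}
Assume $\Gamma(P,\Lambda)$ is finite and fix $\rho>\Gamma(P,\Lambda)$. Write $b=\BD(t)$ and $c=\BC(t)$. The hypotheses imply that $f_D(b)=r_D(b)$ almost everywhere and that $\BD$ maximizes $F$. We move from $\BD$ toward the feasible policy $\BC/\rho$, and set
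\[
\Delta=\lim_{\eta\downarrow0}\frac{f_D(b+\eta(c/\rho-b))-f_D(b)}{\eta}.
\]
The quotients increase as $\eta$ decreases, and they are bounded at $\eta=1$. Monotone convergence gives $\E\int\Delta\le0$, so $\Delta$ is finite almost everywhere. We claim that almost everywhere
\begin{equation}\label{eq:point}
w_D(c)-\rho\,w_D(b)\le\rho\Delta.
\end{equation}

This is trivial if $b=c=0$. Otherwise $\Delta=\lambda(c/\rho-b)$ for some supergradient $\lambda\in\Lambda$ of $f_D$ at $b$. Indeed, if $b\ne c/\rho$ we take the one-sided derivative toward $c/\rho$. If $b=c/\rho\ne0$, then $b$ lies strictly between $0$ and $c$, and either one-sided derivative works. For every $s\in J(D,\gamma)$,
\[
r_D(s)-\lambda s\le f_D(s)-\lambda s\le f_D(b)-\lambda b=r_D(b)-\lambda b.
\]
So $b$ maximizes profit in the spot market $(D(t),\gamma,\lambda)$. Hence $w_D(c)-\lambda c\le\rho(w_D(b)-\lambda b)$, which is \eqref{eq:point}. Integrating \eqref{eq:point} gives $\WEL(\BC)\le\rho\,\WEL(\BD)$.
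\end{proof}

Let $\hat r_x$ be the least concave majorant of $r_x$ on $J(x,\gamma)$. A battery with only power and energy limits can approach this revenue by switching quickly between two rates.

\begin{lemma}\label{lem:switch}
In every instance of $\Isto(P)$, each feasible $B$ satisfies $\E\int_0^1\hat r_D(B)\di t\le\REV(\BD)$.
\end{lemma}

When demand is known in advance, any sale can also be cancelled together with a matching purchase. Write $B^+$ and $B^-$ for the positive and negative parts of $B$.

\begin{lemma}\label{lem:cancel}
Let $B$ be feasible in an instance of $\Idet(P)$. For every measurable $H$ with $0\le H\le B^+$ there is $K$ with $0\le K\le B^-$ such that $B-H+K$ is feasible. Likewise, for every such $K$ there is such an $H$.
\end{lemma}

These two lemmas are proved in Appendices~\ref{app:switch} and~\ref{app:cancel}.

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
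For (c), apply Lemma~\ref{lem:vi} with $f=r$, $\gamma=\infty$ and $\Lambda=\mathbb R$. For (b), apply it with $f=\hat r$ and $\Lambda=\mathbb R$, using Lemma~\ref{lem:switch}.

For (a), let $\overline b(x)$ be the largest maximizer of $r_x(s)-P(0)s$ on $J(x,\gamma)$, and let $\underline b(x)$ be the smallest maximizer of $r_x(s)-P(1)s$. These functions are semicontinuous, hence Borel, and $\underline b\le0\le\overline b$ by \eqref{eq:basic}. Define $f_x=\hat r_x$ on $[\underline b(x),\overline b(x)]$. Continue it linearly, with slope $P(1)$ on the left and slope $P(0)$ on the right. These slopes are supergradients of $\hat r_x$ at the two junctions. So $f_x$ is concave, dominates $\hat r_x$, and has chord slopes in $[P(0),P(1)]$.

Take a feasible $B$ and apply Lemma~\ref{lem:cancel} with $H=(B-\overline b(D))^+$. Both policies have integral zero, so $\int K=\int H$. Subtracting $H$ lowers $F$ by $P(0)\int H$, and adding $K$ raises it by at least $P(0)\int K$. The new policy $B_1$ therefore has $F(B_1)\ge F(B)$.

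Apply the lemma again, to $B_1$ with $K=(\underline b(D)-B_1)^+$. Now $F$ gains $P(1)\int K$ and loses at most $P(1)\int H$. The resulting policy $B_2$ lies between $\underline b(D)$ and $\overline b(D)$. By Lemma~\ref{lem:switch},
\[
F(B)\le F(B_2)=\int_0^1\hat r_D(B_2)\di t\le\REV(\BD).
\]
Lemma~\ref{lem:vi} with $\Lambda=[P(0),P(1)]$ completes the proof.
\end{proof}

\subsection{Lower Bounds}

\noindent\emph{Proof sketch of the lower bounds in Theorem~\ref{thm:main}.}
We embed a spot market as a short final period with demand $x$. If $P(0)<\lambda<P(1)$, the rest of the cycle has demand $P^{-1}(\lambda)$, so energy trades there at a price close to $\lambda$. If $\lambda<P(0)$, the battery charges before it learns which of two scenarios occurs. In one scenario it sells at a price close to $P(1)$. In the other it must release everything during the short period. Each unit released there is a unit that would have earned a profit in the first scenario, which pushes its effective cost below $P(0)$. The case $\lambda>P(1)$ is symmetric. Appendix~\ref{app:lower} gives the full proof.

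\section{Monomial Price Functions}

Let $d\ge1$ be an integer and write $k=d+1$. For $0\le y\le d/k$ define
\[
m(y)=y^{d-1}(d-ky),\qquad\varphi_d(y)=\frac{1+k\,m(y)}{1-y^k+k\,m(y)(1-y)}.
\]
With $y_0=1-1/d$, set
\[
\rdet_d=\varphi_d(d/k)=\frac1{1-(d/k)^k},\qquad\rsto_d=\max_{y_0\le y\le d/k}\varphi_d(y).
\]

\begin{theorem}\label{thm:mono}
Let $P(z)=\alpha z^d$ with $\alpha>0$. Then $PoA(\Idet(P))=\rdet_d$ and $PoA(\Isto(P))=\rsto_d$, and both values are approached with $\gamma=E=\infty$. For $d\le3$, also $PoA(\Icvx(P))=\rsto_d$. Moreover $\rsto_1=4/3$, $\rsto_2=(29+4\sqrt7)/27$, $\rsto_3\approx1.595$, and
\[
\rsto_d=\frac{d+(d+1)q_d}{d-(d-3)q_d}\qquad\text{for }d\ge4,\text{ where }q_d=(1-1/d)^{d-1}.
\]
In particular $\rsto_{13}>2$, and $\rsto_d\to(e+1)/(e-1)$ as $d\to\infty$.
\end{theorem}

The proof uses two lemmas in one variable, proved in Appendices~\ref{app:small} and~\ref{app:shape}.

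\begin{lemma}\label{lem:small}
Let $P(z)=z^d$ with $d\ge2$, let $x-1\le b\le x/k$, and let $\lambda=r_x'(b)$. Then $S(b)\ge0$, and $S(c)\le\rdet_dS(b)$ for all $c\in[x-1,x]$.
\end{lemma}

\begin{lemma}\label{lem:shape}
The numbers $\rsto_d$ have the values listed in Theorem~\ref{thm:mono}. For $d\in\{2,3\}$, $\varphi_d\le\rsto_d$ on all of $[0,d/k]$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:mono}]
We may take $\alpha=1$. The upper bounds for $d=1$ follow from Corollary~\ref{cor:linear}, and the spot market $(1,\infty,0)$ attains them. Let $d\ge2$. We have
\[
r_x'(s)=(x-s)^{d-1}(x-ks),\qquad r_x''(s)=d(x-s)^{d-2}(ks-2x).
\]
Suppose that $x>0$, $b\ge x/k$ and $\lambda=r_x'(b)$, and put $y=1-b/x$. Then $\lambda=-x^dm(y)\le0$. So $S$ is increasing, and direct substitution gives
\begin{equation}\label{eq:large}
S(c)\le S(x)=\varphi_d(y)S(b)\qquad\text{for all }c\in[x-1,x].
\end{equation}

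\emph{Lower bounds.} For $y\in[y_0,d/k]$ consider the spot market $(1,\infty,-m(y))$. Its profit is concave on $[0,2/k]$ and convex on $[2/k,1]$. The rate $b=1-y\le1/d\le2/k$ is stationary, and
\begin{equation}\label{eq:tie}
\pi(b)-\pi(1)=y^d(dy-d+1)\ge0.
\end{equation}
Thus $b$ maximizes profit. By \eqref{eq:large}, $\Gsto\ge\rsto_d$. The choice $y=d/k$ has $\lambda=0$ and gives $\Gdet\ge\rdet_d$.

\emph{Deterministic upper bound.} By Claim~\ref{clm:stat}, we need only consider an interior maximizer $b$ with $\lambda=r_x'(b)$. Then $\lambda\ge0$ forces $b\le x/k$, and Lemma~\ref{lem:small} gives $\Gdet\le\rdet_d$.

\emph{Stochastic upper bound.} Again let $b$ be an interior maximizer. Lemma~\ref{lem:small} and \eqref{eq:large} cover $b\le x/d$. Suppose $b>x/d$. Negative rates have negative surplus, so we may ignore them and rescale to $x=1$.

Let $b_0=1/d$ and $\lambda_0=-m(y_0)$. We showed that $b_0$ maximizes profit in $(1,\infty,\lambda_0)$. Call that profit $\Pi_0$; by \eqref{eq:tie}, the rate $1$ also earns $\Pi_0$ there. The rate $b$ is at least as profitable as $b_0$ at $\lambda$, and the reverse holds at $\lambda_0$. Adding these inequalities gives $\lambda\le\lambda_0$. Hence $\Pi:=\pi(b)\ge\pi(b_0)\ge\Pi_0$.

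The function $h=w_1-r_1=S-\pi$ has derivative $sP'(1-s)\ge0$ on $[0,1]$. So every $c\ge0$ in $J$ satisfies
\[
\frac{S(c)}{S(b)}\le\frac{\Pi+h(1)}{\Pi+h(b_0)}\le\frac{\Pi_0+h(1)}{\Pi_0+h(b_0)}=\varphi_d(y_0).
\]
This proves $\Gsto\le\rsto_d$. Theorem~\ref{thm:main} now gives the first two equalities. The instances of Appendix~\ref{app:lower} built from the spot markets above have $\gamma=E=\infty$.

\emph{Convex constraints.} Let $d\in\{2,3\}$ and $\rho=\rsto_d$. By \eqref{eq:large} and Lemmas~\ref{lem:small} and~\ref{lem:shape}, $S(c)\le\rho S(b)$ whenever $\lambda=r_x'(b)$, even if $b$ is not a maximizer. Equivalently,
\[
w_x(c)-\rho\,w_x(b)\le\rho\,r_x'(b)(c/\rho-b)\qquad\text{for all }b,c\in[x-1,x].
\]
Integrate this with $x=D$, $b=\BD$ and $c=\BC$. The right side becomes $\rho$ times the derivative of $\REV$ at $\BD$ toward the feasible policy $\BC/\rho$, which is non-positive.
\end{proof}

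\begin{remark}
The conjecture in~\cite{JNS} is stated for two-level demand and policies that are constant on each level. Theorem~\ref{thm:mono} covers this setting. Given any policy, cancel all discharge above $D/k$ by Lemma~\ref{lem:cancel}, and then average over each level. Neither step lowers revenue, because $r_x$ is largest at $x/k$ and is increasing and concave to the left of that point. So a best two-level policy is optimal among all policies, and the bound $\rdet_d$ applies to it.
\end{remark}

\section{Polynomial Prices under General Convex Constraints}\label{sec:convex}

A general convex constraint may forbid the switching of Lemma~\ref{lem:switch}. The two theorems below show that the loss then grows with the degree:
\[
PoA(\Icvx(z^d))=(1+o(1))\ln d.
\]

\subsection{Upper Bounds}

\begin{theorem}\label{thm:log-ub}
If the price $P$ is a polynomial of degree at most $d$, then $PoA(\Icvx(P))\le2\ln(d+1)+1$. If its coefficients are non-negative, then $PoA(\Icvx(P))\le\ln(d+1)+2$.
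\end{theorem}

\begin{proof}
Write $B=\BC$ and $R=\REV(\BD)\le\WEL(\BD)$. For $s\in[0,1]$ let
\[
Q(s)=\frac{\mathrm d}{\mathrm ds}\WEL(sB)=\E\int_0^1B\,P(D-sB)\di t.
\]
The function $Q$ is non-increasing, and $Q(1)\ge0$ because $B$ is optimal. Since $sB$ is feasible, $0\le sQ(s)=\REV(sB)\le R$. Also $\WEL(B)=\int_0^1Q$.

Markov's inequality~\cite{BE} states that a polynomial $p$ of degree at most $k$ satisfies $|p'|\le2k^2\max_{[0,1]}|p|$ on $[0,1]$. Applied to $sQ(s)-R/2$, it gives $Q\le Q(0)\le k^2R$. Hence
\[
\WEL(B)\le R\int_0^1\min\{k^2,1/s\}\di s=(1+2\ln k)R.
\]

Now let the coefficients be non-negative. The ratio $(D-sB)/(1-s)=D+\frac s{1-s}(D-B)$ is non-negative and non-decreasing in $s$. Since $-Q'(s)=\E\int B^2P'(D-sB)\di t$, the function $-Q'(s)/(1-s)^{d-1}$ is non-decreasing too. Therefore
\[
Q(s)\ge\int_s^1-Q'(u)\di u\ge-Q'(s)\,\frac{1-s}d,
\]
which says that $Q(s)/(1-s)^d$ is non-decreasing. Using $Q(1/k)\le kR$, we obtain
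\[
\int_0^{1/k}Q\le kR\,(k/d)^d\int_0^{1/k}(1-s)^d\di s=\bigl((k/d)^d-d/k\bigr)R\le2R.
\]
The last step is direct for $d\le2$, and follows from $e-3/4<2$ for $d\ge3$. Finally, $\int_{1/k}^1Q\le R\ln k$.
\end{proof}

\subsection{Lower Bounds}

\begin{theorem}\label{thm:log-lb}
For every $\varepsilon>0$ and all sufficiently large $d$, there is an instance with $P(z)=z^d$, deterministic demand, and a ramp limit as its only additional constraint, such that $PoA\ge(1-\varepsilon)\ln d$.
\end{theorem}

\noindent\emph{Proof sketch of Theorem~\ref{thm:log-lb}.}
The demand has a burst of short spikes whose heights rise from $1/k$ to $1$, a range of $\ln k$ on a logarithmic scale. A constant discharge saves about one unit of cost per unit of this range. A spike of height $x$ pays well only at rates of order $x/k$, and the ramp limit keeps the battery from following these rates. We space the lowest spikes so that the battery can ramp slowly through them. It then earns about one unit while barely moving the price. We show that every revenue maximizer behaves in nearly this way, and so saves only about one unit. Appendix~\ref{app:ramp} gives the full proof.

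\section{Discussion and Future Research Directions}

For linear prices the three families have the same worst case. For monomials of high degree they separate, for two different reasons. Uncertainty can give stored energy a value outside the range of market prices. A ramp limit can hold the battery at rates where revenue lies below its concave envelope. Guarantees obtained from deterministic two-level demand therefore need not survive either feature.

We have not determined $PoA(\Icvx(P))$ for every price with non-concave revenue. For monomials with $d\ge4$ we know that it lies between $\rsto_d$ and $\ln(d+1)+2$, and we know its leading term. For arbitrary polynomial prices, the leading constant is between $1$ and $2$. Extending Theorem~\ref{thm:main} to conversion losses is another natural step.

\appendix

\section{Proof of Corollary~\ref{cor:linear}}\label{app:linear}

Let $P$ be $C^2$, and let $x\in(0,1)$ have $P'(x)>0$. Since $r_x''(0)=-2P'(x)$, the function $r_x$ is concave on $J(x,\gamma)=[-\gamma,\gamma]$ for small $\gamma$. For small $b\ne0$ put $\lambda=r_x'(b)$. Then $\lambda\in(P(0),P(1))$, the rate $b$ maximizes profit, and $S(b)>0$. With derivatives evaluated at $x$,
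\[
w_x(s)=Ps-\tfrac12P's^2+\tfrac16P''s^3+o(s^3),\qquad\lambda=P-2P'b+\tfrac32P''b^2+o(b^2).
\]
Hence $3S(2b)-4S(b)=\frac13P''(x)b^3+o(b^3)$. If $P$ is not linear, we can choose $x$ with $P'(x)>0$ and $P''(x)\ne0$. Taking $b$ with the sign of $P''(x)$ gives $\Gdet>4/3$.

If $P(z)=az+a_0$ and $\lambda=r_x'(b)$, then $S(s)=a(2bs-s^2/2)\le2ab^2=\frac43S(b)$, with equality at $s=2b$. Claim~\ref{clm:stat} and the spot market above give $\Gdet=\Gsto=4/3$. Each $r_x$ is concave, so all three parts of Theorem~\ref{thm:main} apply. \qed

\section{Proof of Lemma~\ref{lem:switch}}\label{app:switch}

The value $\hat r_x(s)$ is the maximum of $pr_x(u)+(1-p)r_x(v)$ over $u,v\in J(x,\gamma)$ and $p\in[0,1]$ with $pu+(1-p)v=s$. A continuous function maximized over the sections of a compact set has a Borel choice of maximizer~\cite[Proposition~7.33]{BS}. So $\hat r$ is Borel, and there are progressively measurable $p,U,V$, with $U,V\in J(D,\gamma)$, such that
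\[
B=pU+(1-p)V,\qquad\hat r_D(B)=p\,r_D(U)+(1-p)\,r_D(V).
\]

Let $\chi_n(t)=1$ if the fractional part of $nt$ is less than $p(t)$, and $\chi_n(t)=0$ otherwise. In each scenario, every bounded measurable $h$ satisfies
\begin{equation}\label{eq:avg}
\int_0^th\,(\chi_n-p)\longrightarrow0\qquad\text{uniformly in }t.
\end{equation}
For constant $p$ and fixed $t$, this is the weak convergence of a rapidly oscillating periodic function to its mean. It follows when $p$ takes finitely many values. For general $p$, reduce to $h\ge0$ and approximate $p$ uniformly from above and below by such functions. The convergence is uniform in $t$ because the integrals have a common Lipschitz constant.

\paragraph{Step 1: the policy.} Put $X(t)=\int_0^tB$ and fix $\varepsilon\in(0,1)$. Let $A_n=\chi_nU+(1-\chi_n)V$ where $|X|\ge\varepsilon$, and $A_n=B$ elsewhere. This process need not have integral zero, so we correct it by the factor
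\[
\theta_n(t)=(1-\varepsilon)\exp\int_0^t\frac{A_n-B}X,
\]
where the integrand is $0$ on $\{|X|<\varepsilon\}$. By \eqref{eq:avg}, $\theta_n\to1-\varepsilon$ uniformly in each scenario. If $\theta_n$ reaches $1$, redefine $A_n=B$ from that time on, so that $\theta_n$ stays at $1$. In each scenario this changes nothing once $n$ is large. Set $B_n=\theta_nA_n$.

\paragraph{Step 2: feasibility.} The process $B_n$ is progressively measurable. It lies in $J(D,\gamma)$ because $0<\theta_n\le1$. Almost everywhere $(\theta_nX)'=\theta_n(A_n-B)+\theta_nB=B_n$, so
\[
\int_0^tB_n=\theta_n(t)X(t).
\]
This vanishes at $t=1$. It always lies between $0=X(0)$ and $X(t)$, so its range is contained in the range of $X$. Thus the energy limit holds as well.

\paragraph{Step 3: revenue.} Let $\omega$ be a modulus of continuity of $(x,s)\mapsto r_x(s)$. In each scenario, $|r_D(B_n)-r_D(A_n)|\le\omega(2\varepsilon)$ for large $n$. All integrands are bounded, so \eqref{eq:avg} and Fatou's lemma give
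\[
\REV(\BD)\ge\liminf_n\REV(B_n)\ge\E\int_0^1\hat r_D(B)-\E\int_{\{|X|<\varepsilon\}}\bigl(\hat r_D(B)-r_D(B)\bigr)-\omega(2\varepsilon).
\]
As $\varepsilon\to0$, the middle term tends to the same integral over $\{X=0\}$. On that set $B=X'=0$ almost everywhere, and $\hat r_x(0)=r_x(0)=0$ by \eqref{eq:basic}. Both error terms therefore vanish. \qed

\section{Proof of Lemma~\ref{lem:cancel}}\label{app:cancel}

The function $B-H+K$ lies between $0$ and $B$, so it satisfies the pointwise constraints. The remaining constraints say that the state of charge $Z=-\int B$ is periodic and has oscillation at most $E$. They are invariant under $B\mapsto-B$, so it suffices to treat the case where $K$ is given. They are also invariant under cyclic shifts of time. Starting the cycle at a minimum of $Z$, we may assume $Z(0)=Z(1)=0$ and $0\le Z\le E$.

Define
\[
Y(t)=Z(t)-\int_0^tK,\qquad M(t)=\max_{s\le t}\,(-Y(s)),\qquad H=M'.
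\]
The function $M$ is Lipschitz and non-decreasing, with $M(0)=0$. It is locally constant where $M>-Y$. Almost everywhere on $\{M=-Y\}$ we have $H=-Y'=B+K\le B^+$. So $0\le H\le B^+$.

The state of charge of $B-H+K$ is $Y+M$. Since $-Y(t)\le M(t)\le\int_0^tK$, we have $0\le Y+M\le Z$. Hence $Y+M$ vanishes at both ends of the cycle and has oscillation at most $E$. \qed

\section{Full Proof of the Lower Bounds in Theorem~\ref{thm:main}}\label{app:lower}

Fix a spot market $(x,\gamma,\lambda)$, a profit maximizer $b$, and a rate $c$ with $S(c)>0$. We construct instances whose PoA is at least $S(c)/S(b)$ in the limit. They are deterministic when $\lambda\in[P(0),P(1)]$. This proves the lower bounds in (a) and (b), and the one in (c) follows from $\Isto\subset\Icvx$.

\paragraph{Step 1: two reductions.} Consider replacing $P(z)$ by $P(0)+P(1)-P(1-z)$, the pair $(D,B)$ by $(1-D,-B)$, and $(x,\lambda,s)$ by $(1-x,P(0)+P(1)-\lambda,-s)$. This preserves feasibility, $\pi$, $S$, $\REV$, $\WEL$ and the interval $[P(0),P(1)]$. So we may assume $c>0$. Then $\lambda<P(x)$ by \eqref{eq:basic}. Small positive rates have positive profit and negative rates have negative profit. Hence $b>0$ and $P(x-b)>\lambda$, so $S$ increases on $[0,b]$.

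Next raise $\lambda$ slightly. Comparing profits at the old and new values shows that every new maximizer lies in $(0,b]$. Its new surplus is therefore at most the old $S(b)$, while $S(c)$ changes arbitrarily little. It thus suffices to treat $\lambda<P(x)$ with $\lambda\ne P(0)$, and to approach $S(c)/S^*$, where $S^*$ is the largest surplus of a profit maximizer. The instances must be deterministic when $\lambda>P(0)$.

\paragraph{Step 2: the instances.} Use the power limit $\gamma$ and no energy limit, and let $\tau>0$ be small. We define the demand, a \emph{final period} with demand $x$, and an auxiliary process $\mu$.

If $\lambda>P(0)$, the demand is $P^{-1}(\lambda)\in(0,1)$ until time $1-\tau$, and the final period is the rest of the cycle. Put $\mu\equiv\lambda$.

If $\lambda<P(0)$, choose $p\in(0,1)$ with $P(0)=pP(1)+(1-p)\lambda$. On $[0,1/2)$ let $D=0$ and $\mu=P(0)$. The second half has two scenarios.
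\begin{itemize}
\item With probability $p$, $D=1$ and $\mu=P(1)$ on $[1/2,1]$.
\item With probability $1-p$, $D=0$ on $[1/2,1-\tau)$, the final period is $[1-\tau,1]$, and $\mu=\lambda$ on $[1/2,1]$.
\end{itemize}
Let $\tau'$ be the expected length of the final period, which is $\tau$ or $(1-p)\tau$. Both constructions have three properties.

\begin{enumerate}
\item[(i)] $\E\int\mu B=0$ for every feasible $B$. In the second construction, the energy bought in the first half is the same in both scenarios, and it equals the net discharge in the second half of each. The identity then follows from the choice of $p$.
\item[(ii)] Outside the final period, $r_D(B)-\mu B\le w_D(B)-\mu B\le0$. This follows from \eqref{eq:basic}, since either $\mu=P(D)$, or $D=0$, $B\le0$ and $\mu<P(0)$.
\item[(iii)] For each $s\ge0$ in $J(x,\gamma)$ and small $\tau$, some feasible policy has revenue $\tau'\pi(s)+o(\tau)$ and welfare gain $\tau'S(s)+o(\tau)$.
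\end{enumerate}
For (iii), discharge at rate $s$ in the final period. In the first construction, charge at rate $\tau s/(1-\tau)$ before it. In the second, charge at rate $2\tau s$ in the first half, discharge at rate $2\tau s$ in the second half of the first scenario, and idle otherwise. Outside the final period these policies are $O(\tau)$, and they are non-zero only where $\mu=P(D)$. So (iii) follows from (i) and the continuity of $P$.

Both optima are attained. There are finitely many intervals of constant demand. Given the average rate on each, a constant rate maximizes welfare, and two rates attain the revenue $\hat r$. Each problem thus reduces to maximizing a continuous function over a compact set of averages.

\paragraph{Step 3: the ratio.} Let $\Pi=\max\pi$. By (iii), $\REV(\BD)\ge\tau'\Pi-o(\tau)$. By (i) and (ii), the average of $\Pi-\pi(\BD)$ over the final period is then $o(1)$. By compactness, for each $\varepsilon>0$ there is a constant $M$ such that
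\[
S(s)\le S^*+\varepsilon+M(\Pi-\pi(s))\qquad\text{on }J(x,\gamma).
\]
Using (i) and (ii) again, $\WEL(\BD)\le\tau'(S^*+\varepsilon+o(1))$. By (iii), $\WEL(\BC)\ge\tau'(S(c)-o(1))$. Let $\tau\to0$ and then $\varepsilon\to0$. \qed

\section{Proof of Lemma~\ref{lem:small}}\label{app:small}

If $b=0$, then $\lambda=P(x)$ and $S\le0=S(b)$. Otherwise $x-b>0$, and we set
\[
\beta=\frac b{x-b}\in[-1,1/d],\qquad\psi(u)=\frac{S(ub)}{b^2P'(x-b)}\quad\text{for }ub\in[x-1,x].
\]
Then $\psi(0)=0$, $\psi'(1)=1$ and $\psi''(u)=-(1+\beta(1-u))^{d-1}\le0$. By Taylor's formula,
\[
A:=\psi(1)=1+\int_0^1u\,(1+\beta(1-u))^{d-1}\di u\ge1.
\]
In particular $S(b)>0$. Put $T=\max\psi-\psi(1)$, where the maximum is attained at some $u\ge1$. We must show $T\le(\rdet_d-1)A$. Since $(1-1/k)^k$ increases with $k$, we have $\rdet_d-1\ge8/19$.

\paragraph{Case 1: $\beta<0$.} Let $\nu=(d-1)|\beta|$. Bernoulli's inequality gives $-\psi''(u)\ge1+\nu(u-1)$. Therefore
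\[
A\ge\frac32-\frac\nu6,\qquad T\le\max_{s\ge0}\Bigl(s-\frac{s^2}2-\frac{\nu s^3}6\Bigr).
\]
If $\nu\le3/2$, then $T\le1/2$ and $A\ge5/4$. If $\nu\ge3/2$, then $T\le10/27$ and $A\ge1$. In both cases $T/A\le2/5<8/19$.

\paragraph{Case 2: $0<\beta\le1/d$.} Here $\psi'(1+s)=1-(1-(1-\beta s)^d)/(d\beta)$, and $T$ is the area under this curve up to its zero. Integrating the inverse function, and expanding $A$, we get
\[
T(\beta)=\int_0^1\frac{1-(1-d\beta z)^{1/d}}\beta\di z,\qquad A(\beta)=1+\sum_{j=0}^{d-1}\binom{d-1}j\frac{\beta^j}{(j+1)(j+2)}.
\]
Both are power series in $\beta$ with non-negative coefficients, so both are convex on $[0,1/d]$. Also $T(0)=1/2$. At $\beta=1/d$ we have $\psi'(u)=(1+(1-u)/d)^d$, so
\[
T(1/d)=\frac dk,\qquad A(1/d)=\frac dk\bigl((k/d)^k-1\bigr),\qquad T(1/d)=(\rdet_d-1)A(1/d).
\]
Let $\tilde A\le A$ be the tangent line to $A$ at $1/d$. Since $\binom{d-1}jd^{-j}\le1/j!$,
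\[
\tilde A(0)=1+\sum_{j=0}^{d-1}\binom{d-1}j\frac{(1-j)d^{-j}}{(j+1)(j+2)}\ge\frac32-\sum_{j\ge2}\frac{j-1}{(j+2)!}=2e-4.
\]
As $\frac8{19}(2e-4)>\frac12$, the convex function $T-(\rdet_d-1)\tilde A$ is non-positive at both ends of $[0,1/d]$. It is therefore non-positive throughout. \qed

\section{Proof of Lemma~\ref{lem:shape}}\label{app:shape}

The function $\varphi_1(y)=(3-4y)/(3(1-y)^2)$ increases on $[0,1/2]$ to $4/3$. Let $d\ge2$. We have $m'(y)=dy^{d-2}(d-1-ky)$, and the denominator of $\varphi_d$ has derivative $k(1-y)(m'(y)-dy^{d-1})$. By the quotient rule, the numerator of $\varphi_d'$ is $kd\,y^{d-1}(1-y)\chi(y)$, where
\[
\chi(y)=(d-1-ky)(1+y+\dots+y^{d-1})+1+k\,m(y).
\]
The function $\chi$ is positive on $[0,(d-1)/k]$. It is strictly decreasing on $[(d-1)/k,d/k]$, because its first term and $m$ both decrease there. The point $y_0$ lies in the second interval, $m(y_0)=q_d/d$, and
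\[
\chi(y_0)=2-d+q_d\,(d-1+2/d).
\]

For $d\ge4$ this is negative, since $q_d\le1/2$. Hence
\[
\rsto_d=\varphi_d(y_0)=\frac{1+kq_d/d}{1-q_dy_0^2+kq_d/d^2}=\frac{d+(d+1)q_d}{d-(d-3)q_d}.
\]
This exceeds $2$ exactly when $(3d-5)q_d>d$, which holds at $d=13$ because $q_{13}>0.3826$. The limit follows from $q_d\to1/e$.

For $d=2$, $\chi(y)=2+4y-12y^2$ vanishes at $(1+\sqrt7)/6\in[1/2,2/3]$. There the numerator of $\varphi_2$ is $\sqrt7/2$ and the denominator is $(29\sqrt7-28)/54$, so $\varphi_2=(29+4\sqrt7)/27$. For $d=3$, $\chi(y)=3-2y+10y^2-20y^3$ changes sign on $[2/3,3/4]$. Its root is approximately $0.6785$, where $\varphi_3\approx1.595$. In both cases the root lies in $[y_0,d/k]$ and maximizes $\varphi_d$ over all of $[0,d/k]$. \qed

\section{Full Proof of Theorem~\ref{thm:log-lb}}\label{app:ramp}

Fix $\sigma\in(0,1/10]$, and set $\eta=\sigma+\sigma^2$ and $\ell=3\sigma^{-1}\ln(1/\sigma)$. Throughout, $k=d+1$ is large, and $o(1)$ refers to $k\to\infty$ with $\sigma$ fixed.

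\paragraph{Step 1: the instance.} Let $L=\ln k$, $a=1/(4k)$ and $\kappa=(3a)^k$. The ramp limit is $\delta=8a$. For $u\in[0,L]$ define
\[
x(u)=\frac{e^u}k,\qquad g(u)=\min\{1,e^{\sigma(u-\ell)}\},\qquad\zeta(u)=\begin{cases}\eta,&u\le\ell,\\1/k,&u>\ell,\end{cases}\qquad t(u)=\frac12\int_0^u\zeta x.
\]
Then $4a\le x\le1$ and $\int_0^\ell g=(1-\sigma^3)/\sigma$. Also $t(L)\le(\eta e^\ell+1)/(2k)\le1/4$. We call $[0,t(L)]$ the \emph{window}. Since $t'\ge1/(2k^2)$,
\[
\theta(u):=\frac{\kappa\,k\,g(u)}{x(u)^k\,t'(u)}\le2k^3(3/4)^k<1.
\]
Divide the window into $M$ equal cells. In the cell that starts at $t(u)$, the demand equals $x(u)$ on an initial fraction $\theta(u)$ of the cell, which we call a \emph{spike}. At all other times in $[0,1]$ the demand equals $a$. The feasible set is compact by the Arzel\`a--Ascoli theorem, so both optima are attained.

\paragraph{Step 2: normalized objectives.} Given a $\delta$-Lipschitz function $b$ on the window with values in $[0,2a]$, put
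\[
v(u)=\frac{k\,b(t(u))}{x(u)},\qquad y(u)=1-\frac{v(u)}k\in[1/2,1].
\]
In these variables the ramp limit reads
\begin{equation}\label{eq:ramp}
|v+v'|\le\zeta\qquad\text{almost everywhere.}
\end{equation}
As $M\to\infty$, the revenue and the welfare gain of $b$ on the spikes converge, as Riemann sums, to $\kappa R(v)$ and $\kappa W(v)$, where
\[
R(v)=\int_0^Lg\,v\,y^d\di u,\qquad W(v)=\int_0^Lg\,(1-y^k)\di u.
\]
The convergence is uniform over this equicontinuous family. Fix $M\ge2$ so large that the errors are at most $\kappa/k$. We use two consequences.

First, every feasible $B$ is at most $a$ somewhere in each cell, so $B\le a+\delta/(4M)\le2a$ on the window. Negative rates contribute at most $0$ to either objective, and the times with demand $a$ contribute at most $a^k=o(\kappa)$. With $v$ obtained from $B^+$,
\begin{equation}\label{eq:up}
\REV(B)\le\kappa(R(v)+o(1)),\qquad\WEL(B)\le\kappa(W(v)+o(1)).
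\end{equation}

Second, every $\delta$-Lipschitz $b$ on the window with values in $[0,a]$ extends to a feasible policy $B$. After the window, descend at slope $\delta$ to a level $-s\in[-a,0]$ and stay there. The descent takes time at most $1/4$. The total integral is non-negative for $s=0$ and negative for $s=a$, so it vanishes for some $s$. The times with demand $a$ contribute at least $-(2a)^k=-o(\kappa)$ to either objective, so
\begin{equation}\label{eq:down}
\REV(B)\ge\kappa(R(v)-o(1)),\qquad\WEL(B)\ge\kappa(W(v)-o(1)).
\end{equation}

\paragraph{Step 3: two feasible policies.} The constant $b=a$ has $v=e^{L-u}/4$. Since $y^k\le e^{-v}\le1/v$, inequality \eqref{eq:down} gives
\begin{equation}\label{eq:planner}
\WEL(\BC)\ge\kappa\,(L-\ell-4-o(1)).
\end{equation}
Next take $v=\eta\min\{1,e^{\ell-u}\}$. It satisfies \eqref{eq:ramp}, and the corresponding $b$ is at most $\eta e^\ell/k^2\le a$. By dominated convergence, $R(v)$ tends to
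\[
\eta e^{-\eta}\,\frac{1-\sigma^3}\sigma+1-e^{-\eta}=1+e^{-\eta}(\sigma-\sigma^3-\sigma^4).
\]
Using $e^{-\eta}\ge1-\sigma-\sigma^2$ and \eqref{eq:down}, we obtain
\begin{equation}\label{eq:ref}
\REV(\BD)\ge\kappa\,(1+\sigma-\sigma^2-3\sigma^3-o(1)).
\end{equation}

\paragraph{Step 4: the welfare of a revenue maximizer.} Let $v$ be obtained from $\BD^+$, and put $W_1=\int_0^\ell g(1-y^k)$. By \eqref{eq:ramp} and the identity $(y^k)'=-v'y^d$,
\[
R(v)\le\int_0^Lg\,\zeta\,y^d+\int_0^Lg\,(y^k)'.
\]
Since $y^d\le y^k+1/k$ on $[0,1]$, the first integral is at most $\eta\int_0^\ell gy^k+o(1)$. Integration by parts bounds the second by $1-\sigma\int_0^\ell gy^k$. Hence
\[
R(v)\le1+\sigma^2\int_0^\ell gy^k+o(1)\le1+\sigma-\sigma^2W_1+o(1).
\]
Together with \eqref{eq:up} and \eqref{eq:ref}, this gives $W_1\le1+3\sigma+o(1)$. So $W_1\le1+4\sigma$ for large $k$.

We claim that $v(\ell)\le2\sigma$. By \eqref{eq:ramp}, $e^u(v-\eta)$ is non-increasing on $[0,\ell]$. If $v(\ell)>2\sigma>\eta$, then $v>2\sigma$ on all of $[0,\ell]$. This would give
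\[
W_1\ge(1-e^{-2\sigma})\,\frac{1-\sigma^3}\sigma\ge2(1-\sigma)(1-\sigma^3)>1+4\sigma,
\]
a contradiction.

On $[\ell,L]$ we have $g=1$ and $1-y^k\le v\le1/k-v'$. This interval therefore contributes at most $v(\ell)+L/k$ to $W(v)$. Thus $W(v)\le1+6\sigma+o(1)$. By \eqref{eq:up} and \eqref{eq:planner},
\[
PoA\ge\frac{\ln(d+1)-\ell-4-o(1)}{1+6\sigma+o(1)}.
\]
Choosing $\sigma<\varepsilon/6$ and then $d$ large proves the theorem. \qed

\end{document}
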